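\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\1{{\bf 1}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}}

\begin{document}

\title{A universal lower bound on mean widths of polyhedrons\\ and the suboptimality of Gaussian constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the mean width of $\{x\in\R^n\mid Ax\le\1\}$ can be when the $m>n$ rows of $A$ are \emph{arbitrary} unit vectors. For $\alpha=m/n$, let $t$ be the upper $1/\alpha$ quantile of the standard normal law, and set $L(\alpha)=\alpha e^{-t^2/2}/\sqrt{2\pi}-t$. For Gaussian constraints and $\alpha>2$, Stojnic's formula for the limiting objective reduces to $\xi_G(\alpha)=\sqrt{L(\alpha)/t}$. We prove that, for every such $A$ and a standard normal cost $g$,
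\[
\frac1n\,\E_g\max_{Ax\le\1}g^Tx\ \ge\ L(\alpha)\ >\ \xi_G(e\alpha).
\]
Thus no design saves more than a factor $e$ in the number of constraints over the Gaussian limit. The factor cannot be lowered to $2.59$. The first inequality is an equality exactly for the cube, which therefore has the least mean width among all polytopes with $2n$ facets that contain the unit ball. We also show that Gaussian constraints are not optimal even among \emph{iid} constraints: for $\alpha\in[2.5,4]\cup[7,12]$ and $n\to\infty$, sampling the rows from a suitable non-uniform law gives a strictly smaller mean width.
\end{abstract}

\noindent{\bf Index Terms: Linear programs with random costs; Minimal mean width; Random polyhedrons}.

\section{Introduction}

Let $A\in\R^{m\times n}$ have rows $A_1^T,\dots,A_m^T$ of unit Euclidean norm, let $a\in\R^m$ have positive entries, and let $g\in\R^n$. We consider the linear program
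\begin{equation}\label{eq:lp}
\xi(A,g;a)\triangleq\frac1n\sup\{g^Tx\mid Ax\le a\},\qquad w(A;a)\triangleq\E_g\,\xi(A,g;a),
\end{equation}
where the average is over a standard normal $g$. We omit $a$ when $a=\1$. In that case the feasible set is circumscribed about the unit ball, and its mean width is $2n\,w(A)/\E\|g\|$.

When the rows are independent normalized Gaussian vectors and $m/n\to\alpha>2$, the limit $\xi_G(\alpha)$ of the objective was determined by Stojnic \cite{Sto24}. (Standard normal entries and a unit cost, as used there, give asymptotically the same scaling as \eqref{eq:lp}.) We ask how much can be gained by choosing the constraints differently. They may be designed freely, or they may still be sampled independently, from a different law.

\subsection{Relevant prior work}

For symmetric polyhedrons with iid subgaussian entries, the order $1/\sqrt{\log\alpha}$ of the mean width was found in \cite{LPRT05}. Bakhshi, Ostrowski, and Tikhomirov \cite{BOT24} obtained the asymptotics $1/\sqrt{2\log\alpha}$ of the objective as $\alpha\to\infty$. Fixed $\alpha$ was treated in \cite{Sto24} through random duality \cite{Sto13}, which rests on Gordon's comparison theorem \cite{Gor88}. Gaussian polyhedrons become bounded at $\alpha=2$ \cite{Wen62}, and no absolutely continuous law of iid rows makes boundedness more likely \cite{WW01}. In that respect the Gaussian law is optimal.

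For arbitrary $A$, the volume estimates of \cite{BF88,CP88,Glu88} give $w(A)\ge c/\sqrt{\log(e\alpha)}$ with an absolute constant $c$. Recent lower bounds for deterministic matrices with a restricted isometry property are given in \cite{AVZ26}. Since $\xi_G$ decays so slowly, the loss of a constant factor in the width corresponds to the loss of a power of $\alpha$ in the number of constraints. Even a factor $1+o(1)$ in the width determines this number only up to $\alpha^{o(1)}$.

Exact minimizers of the mean width are known among circumscribed simplices and among circumscribed parallelepipeds; see B\"or\"oczky and Schneider \cite{BS07}. The regime of fixed $n$ and $m\to\infty$ is treated in \cite{GG97}. Milo \cite{Milo26} studies the different problem of polytopes with few facets that lie inside the ball.

Some of our tools have earlier sources. Perturbing a random cost while keeping the optimal basis fixed is the idea behind the inequality of Dyer, Frieze, and McDiarmid \cite{DFM86}. Thresholding formulas like \eqref{eq:threshold} below are familiar from leave-one-out arguments. The link between Gaussian integration by parts and face dimensions appears in \cite{MW00}, and a spherical version is used in \cite{Milo26}. That random orthogonal designs can outperform Gaussian ones was shown for the LASSO in \cite{TH15}.

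\subsection{Our contribution}

Theorem \ref{thm:lower} gives the explicit bound $w(A)\ge L(m/n)$ for every matrix with $m>n$ unit rows, together with a version for all positive $a$. It solves the minimal mean width problem for $2n$ facets in every dimension, with no symmetry assumption. Theorem \ref{thm:typical} shows that, for bounded $m/n$ and large $n$, the bound holds up to any fixed relative error for all but an exponentially small fraction of the costs.

Theorem \ref{thm:e} shows that $L(\alpha)>\xi_G(e\alpha)$ for every $\alpha>1$. Consequently, the largest factor by which any design, at any $\alpha$, saves constraints over the Gaussian limit lies between $2.59$ and $e$.

We then give two constructions. Theorem \ref{thm:haar}, a short application of known methods, uses dependent rows to improve $\xi_G(\alpha)$ by the factor $\sqrt{1-2/\alpha}$ for every $\alpha>2$. Theorem \ref{thm:iid} is less expected. Although the problem is rotation invariant, the uniform law on the sphere is not the best law from which to sample iid rows when $\alpha\in[2.5,4]\cup[7,12]$.

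\section{The problem setup}

Let $z$ be standard normal, with density $\varphi$ and tail $Q(\tau)=\P(z>\tau)$. For $\alpha>1$, define $t=t(\alpha)$, $H=H(\alpha)$, and $L=L(\alpha)$ by
\[
Q(t)=\frac1\alpha,\qquad H=\alpha\varphi(t),\qquad L=H-t.
\]
Integration by parts gives
\begin{equation}\label{eq:moments}
\alpha\E(z-t)_+=L,\qquad \alpha\E\, z(z-t)_+=1,\qquad \alpha\E(z-t)_+^2=1-tL.
\end{equation}
In particular, $L>0$ and $1-HL=\mathrm{Var}(z\mid z>t)>0$. With $s=\log\alpha$,
\begin{equation}\label{eq:flow}
\frac{dt}{ds}=\frac1H,\qquad \frac{dH}{ds}=L,\qquad \frac{dL}{ds}=L-\frac1H<0.
\end{equation}
The usual expansion of $Q$ gives $tL=1-2t^{-2}+O(t^{-4})$ as $\alpha\to\infty$.

We also use the function $J:[0,1)\to[0,\infty)$ defined by $J(Q(\tau))=\E(z-\tau)_+$ for $\tau\in(-\infty,\infty]$. Then $L(\alpha)=\alpha J(1/\alpha)$ and $J'(1/\alpha)=1/H(\alpha)$. By \eqref{eq:flow}, $J$ is strictly convex.

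The Gaussian value of \cite{Sto24} is
\[
\xi_G(\alpha)=\Big(\sup_{x>0}\big[x^2-\alpha\E(xz-1)_+^2\big]\Big)^{1/2}.
\]
(The formula is printed there with a minimum, because a minus sign is dropped in the last step of its derivation. The tabulated values are those of the expression above.) The bracket has derivative $2x(1-\alpha Q(1/x))$. For $\alpha>2$ it is therefore maximal at $x=1/t$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:xiG}
\xi_G(\alpha)=\sqrt{L(\alpha)/t(\alpha)}.
\end{equation}
For $\alpha\le2$ the supremum is infinite.

\medskip\noindent\textbf{Goal:} \emph{bound $w(A)$ from below for all $A$ with unit rows, compare the bound with \eqref{eq:xiG}, and find ensembles that do better than \eqref{eq:xiG}.}

\section{Handling arbitrary linear programs via dual variables}

We show that each dual variable is a threshold function of the cost along the corresponding row. This relates its mean to the probability that it is positive, and these probabilities add up to $n$.

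\step{1) Algebraic characterization of the dual variables:}
We say that a measurable map $\lambda:\R^n\to\R^m_+$ has the \emph{shift property} if
\begin{equation}\label{eq:shift}
\lambda_i(g)>0\quad\Longrightarrow\quad \lambda(g+uA_i)=\lambda(g)+ue_i\quad\mbox{for all }u\ge-\lambda_i(g).
\end{equation}
We call $a'\in\R^m$ \emph{generic} if, for every $x$, the rows with $A_i^Tx=a_i'$ are linearly independent. This excludes only finitely many proper subspaces of $\R^m$.

\begin{lemma}[Choice of a dual solution]\label{lem:dual}
Suppose that $\{x\mid Ax\le a\}$ is bounded. There is a map $\lambda$ with the shift property such that $A^T\lambda(g)=g$ and $a^T\lambda(g)=n\xi(A,g;a)$ for all $g$. For almost every $g$, exactly $n$ entries of $\lambda(g)$ are positive.
\end{lemma}

\begin{proof}
A basis is a set $I$ of $n$ linearly independent rows. It is feasible for $a$ if $AA_I^{-1}a_I\le a$. There are finitely many bases, and infeasibility is an open condition in $a$. We can thus choose a generic positive $a'$ so close to $a$ that every basis feasible for $a'$ is feasible for $a$.

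Given $g$, take an optimal vertex of $\{x\mid Ax\le a'\}$, with basis $I$. By complementary slackness, every optimal dual solution for $a'$ is supported on $I$. It is therefore unique, and we call it $\lambda(g)$. This map is piecewise linear. The point $A_I^{-1}a_I$ is feasible for $a$ and complementary to $\lambda(g)$, so $\lambda(g)$ is also optimal for $a$.

If $\lambda_i(g)>0$ and $u\ge-\lambda_i(g)$, then $\lambda(g)+ue_i$ is nonnegative, supported on $I$, and dual feasible for the cost $g+uA_i$. Hence it is the optimal dual solution for that cost, which proves \eqref{eq:shift}. Finally, if $\lambda(g)$ has fewer than $n$ positive entries, then $g$ lies in one of finitely many proper subspaces.
\end{proof}

\step{2) Averaging one dual variable at a time:}
The next lemma is where the Gaussian law of the cost enters.

\begin{lemma}[Threshold representation]\label{lem:ray}
Let $\lambda$ have the shift property, and set $p_i=\P(\lambda_i(g)>0)$. There is a random variable $\tau_i\in(-\infty,\infty]$, independent of $A_i^Tg$, such that
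\begin{equation}\label{eq:threshold}
\lambda_i(g)=(A_i^Tg-\tau_i)_+.
\end{equation}
Moreover, $\E\lambda_i\ge J(p_i)$, with equality only if $Q(\tau_i)=p_i$ almost surely.
\end{lemma}

\begin{proof}
Write $g=g^\perp+uA_i$ with $g^\perp\perp A_i$, and fix $g^\perp$. If $\lambda_i$ vanishes on this whole line, set $\tau_i=\infty$. Otherwise pick $u_0$ where it is positive, and set $\tau_i=u_0-\lambda_i(g^\perp+u_0A_i)$. By \eqref{eq:shift}, $\lambda_i=u-\tau_i$ for all $u\ge\tau_i$. If $\lambda_i$ were positive at some $u<\tau_i$, then \eqref{eq:shift} would make it positive at $u=\tau_i$, where it vanishes. This proves \eqref{eq:threshold}.

In both cases $\tau_i=\lim_{u\to\infty}(u-\lambda_i(g^\perp+uA_i))$ is a measurable function of $g^\perp$. It is thus independent of the standard normal variable $A_i^Tg$. Consequently $p_i=\E Q(\tau_i)$ and $\E\lambda_i=\E J(Q(\tau_i))$. Jensen's inequality for the strictly convex $J$ completes the proof.
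\end{proof}

\begin{theorem}[Universal lower bound]\label{thm:lower}
Let $m>n\ge1$, let $A\in\R^{m\times n}$ have unit rows, and let $a$ have positive entries. Then
\begin{equation}\label{eq:general}
w(A;a)\ge\frac1n\inf\Big\{\sum_{i=1}^m a_iJ(p_i)\ \Big|\ p\in[0,1)^m,\ \sum_{i=1}^mp_i=n\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
w(A)\ge L(m/n).
\end{equation}
Equality holds in \eqref{eq:main} if and only if $m=2n$ and the rows are $\pm v_1,\dots,\pm v_n$ for an orthonormal basis $v_1,\dots,v_n$.
\end{theorem}

\begin{proof}
If the feasible set is unbounded, it contains a ray, and $\xi=\infty$ with probability at least $1/2$. Otherwise, Lemmas \ref{lem:dual} and \ref{lem:ray} give $\sum_ip_i=n$ and
\[
n\,w(A;a)=\sum_ia_i\E\lambda_i\ge\sum_ia_iJ(p_i).
\]
This is \eqref{eq:general}. For $a=\1$, convexity bounds the last sum from below by $mJ(n/m)=nL(m/n)$.

Suppose that equality holds in \eqref{eq:main}. By strict convexity, $p_i=n/m$ and $\tau_i=t=t(m/n)$ almost surely, for every $i$. Hence
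\begin{equation}\label{eq:rigid}
g=\sum_i(A_i^Tg-t)_+A_i
\end{equation}
for almost all $g$, and by continuity for all $g$. Across a generic point of the hyperplane $A_i^Tg=t$, the Jacobian of the right side jumps by $(k_+-k_-)A_iA_i^T$. Here $k_+\ge1$ counts the rows equal to $A_i$, while $k_-$ counts the rows equal to $-A_i$ if $t=0$ and is zero otherwise. The left side is linear, so $t=0$ and $k_+=k_-$. Thus $m=2n$ and the rows form pairs $\pm v_j$. Now \eqref{eq:rigid} says that $\sum_{j=1}^nv_jv_j^T$ is the identity, so the $v_j$ are orthonormal.

Conversely, for such rows $w(A)=\E|z|=\sqrt{2/\pi}=L(2)$.
\end{proof}

A polytope with at most $m$ facets that contains the unit ball also contains $\{x\mid Ax\le\1\}$, where $A$ lists its unit facet normals, with repetitions if needed. Mean width is strictly monotone under inclusion. Therefore \emph{among all polytopes with at most $2n$ facets that contain the unit ball, the circumscribed cubes are the only minimizers of the mean width}.

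\step{3) Handling typical costs:}
A large mean could in principle be caused by rare costs. The next theorem shows that the bound also applies to typical ones.

\begin{theorem}[Typical objective]\label{thm:typical}
For $\alpha>1$ and $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $m\le\alpha n$, and all $A\in\R^{m\times n}$ with unit rows,
\[
\P_g\big(\xi(A,g)\le(1-\epsilon)L(\alpha)\big)\le e^{-cn}.
\]
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1)$ with $(1-\eta)^2L(\alpha/(1-\eta))\ge(1-\epsilon/2)L(\alpha)$, and set $r=2L(\alpha)/\eta$. Take a generic $a'\in[1-\eta,1]^m$, and let
\[
F(g)=\max_{Ax\le a'}\Big(g^Tx-\frac{\|x\|^2}{2r}\Big)\le n\xi(A,g).
\]
The maximizer $x=x(g)$ is the projection of $rg$ onto $\{x\mid Ax\le a'\}$. It is characterized by $g=x/r+A^T\lambda$, with $\lambda\ge0$ supported on the active rows. By genericity $\lambda$ is unique. It has the shift property, because $(x,\lambda+ue_i)$ satisfies the same conditions for $g+uA_i$. Also $g^Tx=\|x\|^2/r+a'^T\lambda$, so
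\begin{equation}\label{eq:F}
F=a'^T\lambda+\frac{\|x\|^2}{2r}\ge\frac12g^Tx.
\end{equation}

Let $k$ be the expected number of positive entries of $\lambda$. Outside finitely many hyperplanes, the Jacobian of $x(g)$ is $r$ times the orthogonal projector onto the common kernel of the rows with $\lambda_i>0$. As $x(g)$ is Lipschitz, Gaussian integration by parts gives $\E g^Tx=r(n-k)$.

If $k\le(1-\eta)n$, then \eqref{eq:F} yields $\E F\ge nL(\alpha)$. Otherwise Lemma \ref{lem:ray} yields
\[
\E F\ge(1-\eta)mJ(k/m)=(1-\eta)kL(m/k)\ge(1-\eta)^2nL\big(\alpha/(1-\eta)\big).
\]
In both cases $\E F\ge(1-\epsilon/2)nL(\alpha)$.

Finally, $\nabla F=x$ and $\|x\|^2\le2rF$, so $\sqrt F$ is $\sqrt{r/2}$-Lipschitz. The Gaussian Poincar\'e and concentration inequalities give $(\E\sqrt F)^2\ge\E F-r/2$ and $\P(\sqrt F\le\E\sqrt F-u)\le e^{-u^2/r}$. Taking $u$ to be a small multiple of $\sqrt n$ proves the claim.
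\end{proof}

\step{4) Comparing with the Gaussian value:}
It remains to express the gap between $L$ and $\xi_G$ as a number of constraints. The inequality below is very nearly tight for large $\alpha$ (see Table \ref{tab:1}). We prove it by comparing two differential equations whose right sides differ by a square.

\begin{theorem}[Factor $e$]\label{thm:e}
For $\alpha>1$, define $K(\alpha)$ by $\xi_G(K(\alpha)\alpha)=L(\alpha)$. Then $K$ is strictly increasing, and $K(\alpha)\to e$ as $\alpha\to\infty$. In particular, every $A\in\R^{m\times n}$ with $m>n$ unit rows satisfies
\[
w(A)\ge L(m/n)>\xi_G(em/n).
\]
\end{theorem}

\begin{proof}
The functions $L^2$ on $(1,\infty)$ and $L/t$ on $(2,\infty)$ both decrease from $\infty$ to $0$. For $y>0$, let $s_1(y)$ be the value of $s=\log\alpha$ at which $L^2=y$, and let $s_2(y)$ be the value at which $L/t=y$. We must show that $s_2-s_1$ is strictly decreasing in $y$ and tends to $1$ as $y\to0$.

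For the limit, let $t_1,t_2$ be the corresponding values of $t$. The expansion of $tL$ gives $1/y=t_1^2+4+o(1)=t_2^2+2+o(1)$. Since $s=t^2/2+\log(\sqrt{2\pi}H)$ and $H/t\to1$, we obtain $s_2-s_1\to1$.

For the monotonicity, set
\[
D_1(y)=\frac1{HL}-1\quad\mbox{at }s_1(y),\qquad D_2(y)=\frac12\Big(\frac1{tL}-1\Big)\quad\mbox{at }s_2(y).
\]
Both are positive and tend to $0$ as $y\to0$. From \eqref{eq:flow} and $H=t+L$ we get $s_j'(y)=-1/(2yD_j)$ for $j=1,2$. So it suffices to show that $D_1>D_2$.

Again by \eqref{eq:flow},
\[
\frac{d(HL)}{ds}=y+HL-1\quad\mbox{at }s_1(y),\qquad \frac{d(tL)}{ds}=tL-\frac{1-y}{1+y}\quad\mbox{at }s_2(y).
\]
In terms of $y$, these equations become
\[
D_1'=(1+D_1)\,\frac{y(1+D_1)-D_1}{2yD_1},\qquad
D_2'=\Gamma(D_2,y),\qquad \Gamma(u,y)\triangleq\frac{1+2u}{1+y}\cdot\frac{y(1+u)-u}{2yu}.
\]
Since $(1+u)(1+y)-(1+2u)=y(1+u)-u$, we have
\begin{equation}\label{eq:square}
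D_1'-\Gamma(D_1,y)=\frac{\big(y(1+D_1)-D_1\big)^2}{2y(1+y)D_1}\ge0.
\end{equation}
Furthermore,
\[
\Gamma(D_1,y)-\Gamma(D_2,y)=-k(y)(D_1-D_2),\qquad k(y)=\frac{y/(D_1D_2)+2(1-y)}{2y(1+y)}.
\]
Hence $(D_1-D_2)\exp\big(\int_1^yk\big)$ is nondecreasing. It tends to $0$ as $y\to0$, because $k>0$ on $(0,1]$. So $D_1\ge D_2$.

If equality held at some $y_0$, then \eqref{eq:square} would vanish on $(0,y_0)$. On this interval we would have both $D_1'=0$ and $D_1/(1+D_1)=y$, which is impossible.
\end{proof}

Thus, for fixed $\alpha>1$ and with probability tending to one, $\lceil e\alpha n\rceil$ Gaussian constraints give a smaller mean width than every polytope with at most $\alpha n$ facets that contains the unit ball. This fails if $e$ is replaced by $2.59$. Indeed, $\xi_G(5.18)^2>0.637>2/\pi$, so the cube is narrower than the polyhedron cut out by $5.18n$ Gaussian constraints.

\section{Improving on Gaussian constraints via random duality}

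In this section $m/n\to\alpha>2$, and we write $p=1/\alpha$, $t=t(\alpha)>0$, and $L=L(\alpha)$. Limits of random quantities are in probability.

\step{1) The random dual:}
We use the following form of Gordon's theorem \cite{Gor88,TOH15}. Let $X$ and $Y$ be compact subsets of Euclidean spaces, and let $\psi$ be continuous on $X\times Y$. Let the matrix $G$ and the vectors $h,z$ have iid standard normal entries. Then, for every real $c$,
\begin{equation}\label{eq:gordon}
\P\Big(\max_{x\in X}\min_{\mu\in Y}\big[\psi(x,\mu)-\mu^TGx\big]>c\Big)
\le2\,\P\Big(\max_{x\in X}\min_{\mu\in Y}\big[\psi(x,\mu)+\|\mu\|h^Tx-\|x\|z^T\mu\big]\ge c\Big).
\end{equation}
This controls the objective for a typical cost. The next lemma passes from there to the mean width.

\begin{lemma}[From objectives to mean widths]\label{lem:mean}
Let $A$ be random and independent of $g$, and let $c>0$. If $\P(\xi(A,g)>c)\to0$, then $\P(w(A)>c+\epsilon)\to0$ for every $\epsilon>0$.
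\end{lemma}

\begin{proof}
By Markov's inequality, there are $r_n\to\infty$ such that, with probability tending to one, the closed convex set $\{g\mid\xi(A,g)\le c\}$ has Gaussian measure at least $1-Q(r_n)$. It then contains the centered ball of radius $r_n$, since otherwise it would lie in a half-space of smaller measure. The sublinear function $\xi(A,\cdot)$ is therefore $(c/r_n)$-Lipschitz. Its median is at most $c$ and its standard deviation is at most $c/r_n$. Hence its mean is at most $c+c/r_n$.
\end{proof}

\step{2) Dependent constraints:}
The equality case of Theorem \ref{thm:lower} suggests taking a random section of a cube. Let $N=\lfloor m/2\rfloor$, and let $G$ be an $(N-n)\times N$ standard normal matrix. Let the columns of $O\in\R^{N\times n}$ be an orthonormal basis of $\ker G$, and denote the rows of $O$ by $O_i^T$.

\begin{theorem}[Sections of the cube]\label{thm:haar}
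Let $\alpha>2$, and let $A$ have the rows $\pm O_i^T/\|O_i\|$, one of them repeated if $m$ is odd. For every $\epsilon>0$,
\[
\P\Big(w(A)\le\sqrt{1-2/\alpha}\ \xi_G(\alpha)+\epsilon\Big)\to1.
\]
\end{theorem}

\begin{proof}
Each $\|O_i\|^2$ has the $\mathrm{Beta}(n/2,(N-n)/2)$ law, so $\max_i\|O_i\|^2\to2p$. Write $g=O^T\tilde g$ with $\tilde g$ standard normal in $\R^N$. The substitution $y=Ox$ gives
\[
n\xi(A,g)\le\max_i\|O_i\|\cdot\max\{\tilde g^Ty\mid y\in[-1,1]^N,\ Gy=0\}.
\]
By \eqref{eq:moments}, a standard normal variable clipped to $[-t,t]$ has second moment $1-2p-2ptL>0$. So we can define $\kappa>0$ by $1+\kappa^2=(1-2p)/(2ptL)$.

Apply \eqref{eq:gordon}, conditionally on $\tilde g$, with $X=[-1,1]^N$, with $Y$ the ball of radius $\kappa$, and with $\psi=\tilde g^Ty$. Set $f=(\tilde g+\kappa h)/\sqrt{1+\kappa^2}$, and let $v$ be $f$ clipped entrywise to $[-t,t]$. Choose $\mu=\kappa z/\|z\|$ and use $\|y\|\ge v^Ty/\|v\|$. This bounds the max-min on the right of \eqref{eq:gordon} by
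\[
\Big\|\sqrt{1+\kappa^2}\,f-\kappa\frac{\|z\|}{\|v\|}v\Big\|_1.
\]
Here $\|z\|^2/N\to1-2p$ and $\|v\|^2/N\to1-2p-2ptL$, so $\kappa\|z\|/\|v\|\to\sqrt{1+\kappa^2}$. Also $\|f-v\|_1/n\to L$. Hence, with probability tending to one,
\[
\xi(A,g)\le\sqrt{2p(1+\kappa^2)}\,L+\frac\epsilon2=\sqrt{(1-2p)L/t}+\frac\epsilon2.
\]
Lemma \ref{lem:mean} completes the proof.
\end{proof}

\step{3) Handling two correlated constraints:}
Our iid construction will create a small proportion of pairs of rows with inner product close to a fixed $\rho\ne0$. We first compute the effect of one such pair. For $|\rho|<1$, let $\Sigma_\rho$ be the $2\times2$ matrix with unit diagonal and off-diagonal entries $\rho$. Define
\begin{equation}\label{eq:pair}
F_\rho(y)=\max_{\lambda\in\R^2_+}\big[2\lambda^T(y-t\1)-\lambda^T\Sigma_\rho\lambda\big],\qquad
V(\rho)=p(1-tL)-\frac12\E_{y\sim\mathcal N(0,\Sigma_\rho)}F_\rho(y).
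\end{equation}
By \eqref{eq:moments}, $V(0)=0$.

\begin{lemma}[Pair interaction]\label{lem:pair}
Set
\[
P_3=t^2+2t(t^2-2)L+(1+2t^2)L^2,\qquad P_4=t(t^2-3)+(t^4-4t^2+9)L+t(t^2-5)L^2.
\]
As $\rho\to0$,
\begin{equation}\label{eq:Vt}
\widetilde V(\rho)\triangleq V(\rho)-p^2\big(L^2\rho+tL\rho^2\big)=p^2\Big(\frac{P_3}6\rho^3+\frac{tP_4}{12}\rho^4\Big)+O(|\rho|^5).
\end{equation}
Moreover, $P_3<0$ for $\alpha\in[2.5,4]$, and $P_4<0$ for $\alpha\in[7,12]$.
\end{lemma}

\begin{proof}
The maximizer $\lambda$ in \eqref{eq:pair} is Lipschitz and piecewise affine in $y$. We have $\nabla_yF_\rho=2\lambda$ and $\partial_\rho F_\rho=-2\lambda_1\lambda_2$. On the set $T=\{\lambda_1>0,\lambda_2>0\}$ we have $y=t\1+\Sigma_\rho\lambda$, so $\partial_1\partial_2F_\rho=-2\rho/(1-\rho^2)$. Almost everywhere off $T$, this mixed derivative is zero. The $\rho$-derivative of the density of $y$ equals its mixed derivative in $y_1,y_2$. Integration by parts therefore gives
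\[
V'(\rho)=\E\Big[\Big(\lambda_1\lambda_2+\frac\rho{1-\rho^2}\Big)1_T\Big].
\]
Changing variables from $y$ to $\lambda$ on $T$, we find
\begin{equation}\label{eq:Vprime}
V'(\rho)=p^2\sqrt{1-\rho^2}\;e^{t^2\rho/(1+\rho)}\;\E\Big[\Big(X_1X_2+\frac\rho{1-\rho^2}\Big)e^{-\rho X_1X_2}\Big],
\end{equation}
where $X_1,X_2$ are independent with density $\varphi(t+x)/p$ on $x>0$. Their moments satisfy $\nu_{k+1}=k\nu_{k-1}-t\nu_k$ for $k\ge1$, so
\[
\nu_1=L,\quad\nu_2=1-tL,\quad\nu_3=(2+t^2)L-t,\quad\nu_4=3+t^2-t(5+t^2)L.
\]
Up to $O(\rho^4)$, the factor $\sqrt{1-\rho^2}\,e^{t^2\rho/(1+\rho)}$ and the expectation in \eqref{eq:Vprime} are, respectively,
\begin{gather*}
1+t^2\rho+\Big(\frac{t^4}2-t^2-\frac12\Big)\rho^2+\Big(\frac{t^6}6-t^4+\frac{t^2}2\Big)\rho^3,\\
\nu_1^2+(1-\nu_2^2)\rho+\Big(\frac{\nu_3^2}2-\nu_1^2\Big)\rho^2+\Big(1+\frac{\nu_2^2}2-\frac{\nu_4^2}6\Big)\rho^3.
\end{gather*}
Their product is $L^2+2tL\rho+\frac12P_3\rho^2+\frac13tP_4\rho^3+O(\rho^4)$. Integrating gives \eqref{eq:Vt}.

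For $\alpha\in[2.5,4]$ we have $(t,L)\in[0.25,0.68]\times[0.59,0.72]$. On this rectangle, $P_3$ is convex in each of the variables $t$ and $L$ separately. At all four corners it is below $-0.04$, so it is negative throughout.

For $\alpha\in[7,12]$ we have $(t,L)\in[1.06,1.39]\times[0,0.52]$. Using $L^2\ge L-1/4$ and $t^2<5$,
\[
P_4\le\frac{3t^3-7t}4+(t^4+t^3-4t^2-5t+9)L.
\]
On this rectangle the right side is convex in $t$ and linear in $L$. At all four corners it is below $-0.03$.
\end{proof}

\step{4) Independent constraints:}
Fix $\theta\in(0,1)$ and a small $\beta>0$. Independently for each row, draw a standard normal $G_i\in\R^n$. With probability $\beta/\alpha$, declare the row \emph{biased} and draw a uniform index $j(i)\in\{1,\dots,n\}$. Set
\begin{equation}\label{eq:rows}
\tilde A_i=\sigma_i\frac{G_i}{\sqrt n}+Z_i,\qquad A_i=\frac{\tilde A_i}{\|\tilde A_i\|}.
\end{equation}
Unbiased rows have $\sigma_i=1$ and $Z_i=0$. Biased rows have $\sigma_i=\sqrt{1-\theta}$, and we consider two choices of $Z_i$ for them:
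\begin{itemize}
\item \emph{Simplex bias:} $Z_i=\sqrt\theta\,(e_{j(i)}-\1/n)$. In this case we put $\varepsilon_i=1$.
\item \emph{Cross-polytope bias:} $Z_i=\sqrt\theta\,\varepsilon_ie_{j(i)}$, with an independent uniform sign $\varepsilon_i$.
\end{itemize}
In both cases the $A_i$ are iid unit vectors. In the second case their law is invariant under signed permutations of the coordinates, so it has the same mean and covariance as the uniform law.

\begin{theorem}[Uniform sampling is not optimal]\label{thm:iid}
Use the simplex bias if $\alpha\in[2.5,4]$, and the cross-polytope bias if $\alpha\in[7,12]$. There are $\theta,\beta,\eta>0$, depending only on $\alpha$, such that
\[
\P\big(w(A)\le\xi_G(\alpha)-\eta\big)\to1\qquad\mbox{as }n\to\infty,\ m/n\to\alpha.
\]
\end{theorem}

\begin{proof}
Let $\rho=\theta$ for the simplex bias, and let $\rho$ be uniform on $\{\pm\theta\}$ for the cross-polytope bias. By Lemma \ref{lem:pair}, we can fix $\theta$ so small that $\E\widetilde V(\rho)<0$. The constants in the $O(\cdot)$ terms below depend only on $\alpha$ and $\theta$.

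We have $\xi(A,g)\le\max_i\|\tilde A_i\|\cdot\xi(\tilde A,g)$ and $\max_i\|\tilde A_i\|\to1$. By Lemma \ref{lem:mean}, it is thus enough to find $c\in(0,\xi_G(\alpha))$ with $\P(\xi(\tilde A,g)>c)\to0$.

\emph{Reduction to a certificate.} Let $Z$ have rows $Z_i^T$. For $\lambda\in\R_+^m$, write $\mu_i=\sigma_i\lambda_i$. Conditionally on $g$ and the biases, apply \eqref{eq:gordon} to the Lagrangian $g^Tx+\lambda^T(\1-\tilde Ax)$ on the sets $\{\|x\|\le R\}$ and $\{\mu\ge0,\ \|\mu\|\le n\}$. The function on the right of \eqref{eq:gordon} is
\[
\1^T\lambda+x^T\Big(g+\frac{\|\mu\|}{\sqrt n}h-Z^T\lambda\Big)-\|x\|\frac{z^T\mu}{\sqrt n}.
\]
Letting $R\to\infty$, we see that $\P(\xi(\tilde A,g)>c)$ is at most twice the probability that no $\lambda\ge0$ satisfies
\begin{equation}\label{eq:cert}
\Big\|g+\frac{\|\mu\|}{\sqrt n}h-Z^T\lambda\Big\|\le\frac{z^T\mu}{\sqrt n},\qquad \1^T\lambda<cn,\qquad\|\mu\|\le n.
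\end{equation}
We construct a vector $\lambda$ and then rescale it to meet these conditions.

\emph{Construction.} For a constant $\kappa$ chosen later, put $f=(g+\kappa h)/\sqrt{1+\kappa^2}$. Let $y_i=z_i$ for unbiased rows, and $y_i=\sigma_iz_i+\sqrt\theta\,\varepsilon_if_{j(i)}$ for biased rows. Group the biased rows according to $j(i)$, and let each unbiased row form a group of its own. Given the biases, each $y_i$ is standard normal and different groups are independent. Within a group, $y_i$ and $y_{i'}$ have correlation $\theta\varepsilon_i\varepsilon_{i'}$.

On a group of size exactly two, let $\lambda$ be the maximizer in \eqref{eq:pair} for that correlation. On all other rows, let $\lambda_i=(y_i-t)_+$. Define $q\in\R^n$ by $q_j=\sqrt\theta\sum_{i:\,j(i)=j}\varepsilon_i\lambda_i$, where the sum is over biased rows.

The empirical law of the number of biased rows per coordinate converges, with all moments, to the Poisson law of mean $\beta$. By the law of large numbers over groups, there are constants such that
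\[
\frac{\1^T\lambda}n\to\Lambda,\quad\frac{y^T\lambda}n\to S,\quad\frac{\|\mu\|^2}n\to B,\quad\frac{f^Tq}n\to C,\quad\frac{\|q\|^2}n\to D,\quad\frac{\1^Tq}n\to M.
\]
They do not depend on $\kappa$, since $f$ is always standard normal and independent of $z$ and the biases. For the simplex bias, $Z^T\lambda=q-(\1^Tq/n)\1$. For the cross-polytope bias, $Z^T\lambda=q$, and $M=0$ by symmetry. In both cases,
\begin{equation}\label{eq:limits}
\frac{z^T\mu}n\to S-C,\qquad\frac{f^TZ^T\lambda}n\to C,\qquad\frac{\|Z^T\lambda\|^2}n\to D-M^2.
\end{equation}

\emph{Expansion in $\beta$.} Only a fraction $O(\beta^2)$ of the rows lie in groups of size at least two. Hence \eqref{eq:moments} gives
\begin{equation}\label{eq:first}
\begin{gathered}
\Lambda=L+O(\beta^2),\qquad S=1+O(\beta^2),\qquad C=\beta\theta p+O(\beta^2),\\
D=\beta\theta p(1-tL)+O(\beta^2),\qquad M^2=\beta^2p^2L^2\,\E\rho+O(\beta^3).
\end{gathered}
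\end{equation}
Next, $\|\mu\|^2+\|q\|^2=\lambda^T\Sigma\lambda$, where $\Sigma$ is the block diagonal covariance matrix of $y$ given the biases. Consider the expected contribution of each group to $2\lambda^T(y-t\1)-\lambda^T\Sigma\lambda$. A single row contributes $p(1-tL)$. A pair contributes $2p(1-tL)-2\E V(\rho)$, and the limiting number of pairs per coordinate is $\beta^2/2+O(\beta^3)$. A group of size $k\ge3$ contributes $kp(1-tL)+O(k^2)$. Therefore
\[
2(S-t\Lambda)-B-D=1-tL-\beta^2\E V(\rho)+O(\beta^3).
\]
By \eqref{eq:first}, $S^2=2S-1+O(\beta^4)$ and $\Lambda^2/L=2\Lambda-L+O(\beta^4)$. So
\begin{equation}\label{eq:second}
S^2-B-D=\frac tL\Lambda^2-\beta^2\E V(\rho)+O(\beta^3).
\end{equation}

Let $\omega=1+O(\beta)$ be the larger root of
\begin{equation}\label{eq:omega}
\omega^2-2\omega C+D-M^2=(S-C)^2.
\end{equation}
This equation can be written as $\omega^2=S^2-D+M^2+C^2+2C(\omega-S)$. It first gives $\omega-S=-D/2+O(\beta^2)$, and then
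\[
\omega^2=S^2-D+M^2+C^2-CD+O(\beta^3).
\]
By \eqref{eq:first}, $M^2+C^2-CD=\beta^2p^2\E(L^2\rho+tL\rho^2)+O(\beta^3)$. These are exactly the two terms removed from $V$ in \eqref{eq:Vt}. Together with \eqref{eq:second} and \eqref{eq:xiG}, we obtain
\[
\frac{\omega^2-B}{\Lambda^2}=\frac1{\xi_G(\alpha)^2}-\frac{\beta^2}{L^2}\E\widetilde V(\rho)+O(\beta^3).
\]
Fix $\beta>0$ so small that the left side exceeds $\xi_G(\alpha)^{-2}$ and that $S>C$ and $\omega>C>0$.

\emph{Rescaling.} Choose $\omega_0\in(C,\omega)$ so close to $\omega$ that $(\omega_0^2-B)/\Lambda^2>\xi_G(\alpha)^{-2}$. Set $\gamma=(\omega_0^2-B)^{-1/2}$ and $\kappa=\gamma\sqrt B$. Then $g+\kappa h=\gamma\omega_0f$ and $\|\gamma\mu\|/\sqrt n\to\kappa$. By \eqref{eq:limits} and \eqref{eq:omega},
\[
\frac1n\Big\|g+\frac{\|\gamma\mu\|}{\sqrt n}h-\gamma Z^T\lambda\Big\|^2\to\gamma^2\big(\omega_0^2-2\omega_0C+D-M^2\big)<\gamma^2(S-C)^2.
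\]
Also $\gamma\Lambda<\xi_G(\alpha)$. Hence, for any $c\in(\gamma\Lambda,\xi_G(\alpha))$, the vector $\gamma\lambda$ satisfies \eqref{eq:cert} with probability tending to one.
\end{proof}

A biased row has one coordinate of constant size, while the others are of order $n^{-1/2}$. So Theorem \ref{thm:iid} does not conflict with the universality that \cite{Sto24} anticipates from Lindeberg-type arguments. It shows that, for general isotropic iid rows, the Gaussian formula is not even a lower bound.

\subsection{Numerical results}

Table \ref{tab:1} evaluates the formulas above. As $n\to\infty$, the least value of $w(A)$ lies between the third and fourth columns. For $\alpha=20$ and $\alpha=40$, the last column agrees with the values reported in \cite{Sto24}.

\begin{table}[h]
\caption{Lower bound, construction, and Gaussian value. At $\alpha=2$ the construction is the cube.}
\label{tab:1}
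\vspace{.1in}
\centering
\begin{tabular}{||c||c|c|c|c||}\hline\hline
$\alpha$ & $\xi_G(e\alpha)$ & $L(\alpha)$ (Theorem \ref{thm:lower}) & $\sqrt{1-2/\alpha}\,\xi_G(\alpha)$ (Theorem \ref{thm:haar}) & $\xi_G(\alpha)$\\\hline\hline
2 & 0.7784 & 0.7979 & 0.7979 & $\infty$\\
3 & 0.6523 & 0.6601 & 0.7147 & 1.2379\\
5 & 0.5549 & 0.5582 & 0.6308 & 0.8144\\
10 & 0.4720 & 0.4734 & 0.5436 & 0.6078\\
20 & 0.4172 & 0.4179 & 0.4782 & 0.5040\\
40 & 0.3774 & 0.3778 & 0.4279 & 0.4391\\\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

We obtained an explicit lower bound on the mean width of every polyhedron circumscribed about the unit ball, in terms of its number of facets. The cube attains the bound. No choice of constraints saves more than a factor $e$ in their number over the Gaussian limit. Some saving is possible for every $\alpha>2$, and on two intervals of $\alpha$ it is possible with iid constraints.

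Several questions remain open. We have not determined the minimal mean width for $\alpha\ne2$, nor the best uniform factor within $(2.59,e]$. Theorem \ref{thm:iid} is perturbative, and we have not tried to optimize its gain. We do not know whether there is any $\alpha>2$ at which the uniform law is asymptotically optimal among all laws of iid unit rows.

\end{document}
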